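# The Metrical Task System Problem in Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blum and Burch showed that a weight-sharing algorithm has $r$-unfair competitive ratio $1+O(\log(nr)/r)$ for the uniform Metrical Task System (MTS) problem on $n$ states. Other algorithms achieve $1+O(\log(n)/r)$. All of them store $n$ real numbers. We determine what can be achieved with $S$ bits. For $S\ge C\log^4(nr)$, with $C$ an absolute constant, the optimal ratio is

$$1+\Theta\!\left(\frac1r\left(\frac nS\log\Big(2+\frac{Sr}{n}\Big)+\log n\right)\right).$$

The paper contributes:

- An algorithm attaining this ratio. In the ordinary case $r=1$, it is $O(\log n)$-competitive with $O(n/\log n)$ bits, less than one bit per state.
- A matching lower bound. It shows that the $\log r$ term in the bound of Blum and Burch is unavoidable with $O(n)$ bits.
- Tight bounds, in bits, for tracking the best expert and for ordinary regret. For regret, these improve both the upper bound of Peng and Rubinstein and the lower bound of Srinivas, Woodruff, Xu and Zhou.

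**Keywords:** On-line learning, Metrical task systems, Tracking experts, Space complexity

## 1. Introduction

In the Metrical Task System problem [6] and in the problem of tracking the best expert [15], an on-line algorithm repeatedly chooses among $n$ options. It is compared with a strategy that may change its choice. Blum and Burch [5, Theorem 10] showed that their experts algorithm Share is *finely competitive* for the uniform MTS problem. If the off-line player pays $r$ per move and the on-line player pays 1, its ratio is at most

$$1+\frac8r\big(\ln n+\ln(2r+1)\big).$$

With unlimited memory, the right order of the second term is $(\log n)/r$. We ask how much of the past an algorithm must remember to earn such a guarantee. Two scenarios illustrate the difficulties.

**Scenario 1 (migrating with a small table).** A process moves among $n$ machines in search of a light load, and has room for statistics on only a few of them. The machine that is best in the long run may look poor for long stretches, while many others look good briefly. Which machines should the process keep watching?

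**Scenario 2 (one biased coin).** The loads are independent coin flips, and one unknown machine has a small advantage $\gamma$. Recognizing the advantage takes about $1/\gamma^2$ observations, and counting them takes about $\log(1/\gamma)$ bits per machine. Can a joint summary of many machines do better?

For Scenario 1 we build the algorithm in layers. The lower layers use polylogarithmic memory, and each reduces the regret to a *typical* machine by a constant factor. A last layer, which uses the rest of the memory, converts this into a guarantee against *every* machine. For Scenario 2 we prove that the answer is no. The two bounds meet up to constant factors.

Section 2 gives definitions and compares our results with earlier work. Section 3 states the trade-off and reduces the upper bounds to a common setting. Section 4 presents the algorithm, and Section 5 proves the lower bounds.

## 2. Definitions

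Throughout, $n\ge2$, $\log$ is base 2, $x^+=\max\{x,0\}$, and implied constants are absolute. The adversary is oblivious.

### 2.1. The MTS problem and the unfair ratio

A *task* is a vector $\ell\in[0,\infty)^n$. After seeing it, the algorithm may change its state at cost 1. It then pays $\ell_i$, where $i$ is the state it occupies. Let $\mathrm{OPT}_r$ be the optimal off-line cost when each move costs $r\ge1$. An algorithm has *$r$-unfair competitive ratio* $a$ if, for some constant $b$, its expected cost on every task sequence is at most $a\cdot\mathrm{OPT}_r+b$.

### 2.2. Tracking experts

In the decision-theoretic experts setting (Experts-DTF), the algorithm picks an expert, possibly at random, before seeing the trial's loss vector $\ell\in[0,1]^n$. A *$k$-segment partition* divides the trials into $k$ intervals and assigns an expert to each. An algorithm has *partitioning bound* $(a_1,a_2)$ if its expected loss is at most $a_1L+a_2k$ for every $k$-segment partition of loss $L$. Its *regret* is its expected loss minus the loss of the best single expert.

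### 2.3. Memory

An *$S$-bit algorithm* carries from one task or trial to the next only a *configuration* of $S$ bits, which includes its current state. The new configuration is a randomized function of the old one and the current vector. Random bits that the algorithm wishes to reuse count toward $S$. Computation within a step is not restricted.

### 2.4. High-level comparison

The ratio $1+O(\log(n)/r)$ is achieved by the Odd-Exponent algorithm of Bartal *et al* [3] and by the mirror descent algorithm of Bubeck *et al* [9]. Related primal-dual and regularization methods appear in [1, 2, 10]. These algorithms keep a number for every state. At the other extreme, there are memoryless $O(n)$-competitive algorithms [13]. Cosson and Massoulié [14] limit a different resource, the number of random bits.

The closest work concerns regret over $T$ trials, without movement costs. Srinivas *et al* [19] proved the lower bound $\Omega(\sqrt{nT/S})$. Peng and Rubinstein [16], improving on Peng and Zhang [17], matched it up to factors polylogarithmic in $nT$. Braverman *et al* [8] obtained interval regret bounds with polylogarithmic memory. Those guarantees and their memory requirements grow with $T$, so they do not give a competitive ratio.

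We borrow several ideas. Pools of sampled experts and the repeated improvement of a weaker algorithm come from [16, 17]. Our admission rule is sample-and-hold for signed updates [12]. Our weights are a discrete form of the shifted exponential weights of [2, 10]. Raising the sampling rate gradually is in the spirit of Clarkson and Shor [11]. The lower bound uses a planted biased coordinate, as in [18, 19], and the information measure that Braverman, Garg and Woodruff [7] introduced for the coin problem.

## 3. The trade-off and a general relation

### 3.1. The trade-off

For given $n$ and $S$, write

$$\Lambda(r)=\frac nS\log\Big(2+\frac{Sr}n\Big)+\log n .$$

In both theorems, $C$ is a sufficiently large absolute constant.

**THEOREM 1** *For $r\ge1$ and $S\ge C\log^4(nr)$, the optimal $r$-unfair competitive ratio of an $S$-bit algorithm for the uniform MTS problem is $1+\Theta(\Lambda(r)/r)$.*

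In particular, within this range of $S$:

- The ordinary competitive ratio is $\Theta(n/S+\log n)$.
- With $S=n$ the ratio is $1+\Theta(\log(nr)/r)$, the order of the bound for Share.
- The ratio $1+O(\log(n)/r)$ is reached at $S=n\log(2+r/\log n)/\log n$. This is $o(n)$ when $r=n^{o(1)}$.

**THEOREM 2** *In the Experts-DTF setting:*

*(a) For $0<\epsilon\le1$ and $S\ge C\log^4(n/\epsilon)$, the optimal $a_2$ in a partitioning bound $(1+\epsilon,a_2)$ for an $S$-bit algorithm is*

$$\Theta\!\left(\frac1\epsilon\Big(\frac nS\log\frac2\epsilon+\log n\Big)\right).$$

*(b) For $S\ge C\log^4(nT)$, the optimal worst-case regret of an $S$-bit algorithm over $T$ trials is $\Theta(\min\{T,\sqrt{T\Lambda(T)}\})$.*

*The upper bounds hold even if each change of expert costs 1.*

The lower bounds in both theorems hold without the assumption on $S$.

### 3.2. A common setting

In the *migration setting*, loss vectors lie in $\{0,1\}^n$. On each trial the algorithm first pays the loss of its current state, and may then move at cost 1. Partitioning bounds in this setting refer to the total cost.

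**LEMMA 1** *Suppose an $S$-bit algorithm has partitioning bound $(a_1,a_2)$ in the migration setting. Then $S+O(\log n)$ bits suffice for the same bound in the Experts-DTF setting, movement included, and for $r$-unfair ratio $\max\{a_1,a_2/r\}$ in the MTS setting.*

**Proof:** For Experts-DTF, round each loss to 0 or 1 at random, preserving its mean. The state occupied on a trial is independent of that trial's rounding. So the expected losses of the algorithm and of any fixed partition are unchanged.

Given an MTS task $\ell$, choose a positive integer $m\ge\max_i\ell_i$, and simulate the algorithm on $m$ independent roundings of $\ell/m$. Let $x_1,\dots,x_m$ be the states in which it pays for these trials. Process the task in the cheapest of them. This costs at most $\sum_j\ell_{x_j}/m$, whose expectation is the simulated expected loss. The states we use form a subsequence of the simulated states, so we move no more often than the simulation.

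An off-line schedule with $k-1$ moves and processing cost $L$ gives a $k$-segment partition of expected loss $L$. The ratio follows, with additive constant $a_2$. ∎

## 4. Sampling algorithms

We work in the migration setting and prove the following.

**THEOREM 3** *There is a constant $B_0$ such that, for all integers $B\ge B_0$ and $1\le s\le n$, some algorithm uses $O(s\log B+\log^4(nB))$ bits and has expected cost at most*

$$\big(1+O(1/B)\big)L+O\big(B(n/s+\log n)\big)\,k$$

*for every $k$-segment partition of loss $L$.*

For a sequence $x$, let $x(I)$ or $x[a,b]$ denote its sum over the interval $I=[a,b]$. Let $\ell_i$ denote the loss sequence of state $i$. The *regret of $x$ to $i$* at time $T$ is

$$W_i^x(T)=\max_{1\le a\le T+1}(x-\ell_i)[a,T]\ \ge 0 .$$

### 4.1. Cycle

**Algorithm Cycle.** Remain in the current state until it incurs a loss, then move to the next state in cyclic order.

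After each loss of Cycle we insert a trial with the zero loss vector, and postpone its move to that trial. Cycle then pays 0 or 1 on each trial. The inserted trials do not affect the loss of a partition. Our algorithm can simulate them internally, which can only reduce its movement.

An *epoch* consists of $nB^2$ full turns of Cycle, during which Cycle pays $N=2n^2B^2$. The epochs depend only on the input. Every state incurs a loss in every turn, so in each turn a partition must incur a loss or begin a new segment. Hence

$$\text{number of completed epochs}\le (L+k)/(nB^2). \tag{1}$$

Our algorithm restarts in each epoch. We therefore fix one epoch, possibly incomplete, and number its trials from 1.

### 4.2. Layer

A layer improves a simulated algorithm $A$ using random *marks*. We say that $A$ has *charges* $u_t\in[0,1]$ and *scale* $\alpha\ge1$ if two conditions hold. First, $u_t$ is determined by the marks and the first $t$ loss vectors. Second, conditional on all marks, the expected cost of $A$ on trial $t$ is at most $\alpha u_t$. Cycle has scale 1, with its costs as charges.

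We round charges to *tokens* by setting

$$y_t=\lfloor u[1,t]\rfloor-\lfloor u[1,t-1]\rfloor\in\{0,1\}.$$

Thus $|y(I)-u(I)|\le1$ on every interval. A mark is a pair (state, token number). Trial $t$ is *marked for $i$* if $y_t=1$ and $(i,y[1,t])$ is a mark.

**Algorithm Layer.** The parameters are positive integers $B,M$ and a set of marks. The layer keeps a *pool* of states, initially empty. Each pooled state $i$ has integer counters $a_i,c_i$ and weight

$$w_i=\frac{f(c_i)}{MB},\qquad\text{where } f(c)=\sum_{d=0}^{c-1}2^{\lfloor d/B\rfloor}.$$

Other states have $c_i=w_i=0$. Let $w=\sum_iw_i$. The layer follows $A$ with probability $q=(1-w)^+$, and chooses state $i$ with probability $w_i/\max\{1,w\}$. After paying for trial $t$, it does the following.

1. Set $z_t=y_t$ if $w<1$, and $z_t=0$ otherwise.
2. Admit, with $a_i=c_i=0$, each unpooled $i$ such that $t$ is marked for $i$ and $\ell_i^t=0$.
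3. For each pooled $i$, set $a_i\leftarrow a_i+y_t-\ell_i^t$ and $c_i\leftarrow(c_i+z_t-\ell_i^t)^+$. Evict $i$ if $a_i=0$.
4. Using fresh coins, pass to the new distribution, changing the choice with probability equal to the variation distance.

By induction $0\le c_i\le a_i$, so an evicted state has weight zero.

#### 4.2.1. Cost

Let $\kappa$ be an integer constant, to be fixed in Section 4.3. The layer *overflows* if its pool exceeds $\kappa M$ states. We take $B\ge B_0=\max\{400,\kappa+2\}$ and put $\delta=(\kappa+2)/B\le1$. Let $\mu_t=|w^t-w^{t-1}|$, where superscript $t$ denotes a value after trial $t$.

**LEMMA 2** *Until it overflows, the layer has $w\le2$, scale $(1+6\delta)\alpha$, and charges*

$$u'_t=\frac{q^{t-1}u_t+\sum_iw_i^{t-1}\ell_i^t+\mu_t}{1+6\delta}. \tag{2}$$

*These satisfy $u'(I)\le z(I)+5B$ on every interval $I$.*

**Proof:** Since $f(jB)=B(2^j-1)$, we have

$$f(c)/(2B)\le f(c+1)-f(c)\le1+f(c)/B. \tag{3}$$

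On any trial, the counters $c_i$ that change all move in the same direction. So $\mu_t=\sum_i|w_i^t-w_i^{t-1}|$. At most $\kappa M$ counters change, and (3) gives $\mu_t\le(\kappa+w^{t-1})/B$. Weights rise only if $z_t=1$, which requires $w^{t-1}<1$. By induction, $w\le1+\delta\le2$ and $\mu_t\le\delta$. On an interval, the total fall of $w$ exceeds its total rise by at most 2. Therefore

$$\mu(I)\le2\delta z(I)+2. \tag{4}$$

In passing from the smaller of two consecutive weight vectors to the larger, $q$ does not increase, and the probability of choosing $i$ rises by no more than $w_i$ does. So the layer changes its choice with probability at most $\mu_t$. Given the marks, its choice is independent of the moves of $A$. Its expected cost is thus at most $\alpha$ times the numerator of (2). That numerator is at most $1+2\delta$, so $u'_t\in[0,1]$.

For the interval bound, use the potential

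$$\Phi=\frac1{MB}\sum_i\sum_{d=0}^{c_i-1}f(d).$$

By (3), $0\le\Phi\le2Bw\le4B$. Raising $c_i$ adds its old weight to $\Phi$, and lowering $c_i$ subtracts its new weight. Hence

$$\sum_iw_i^{t-1}\ell_i^t\le w^{t-1}z_t-(\Phi^t-\Phi^{t-1})+\mu_t .$$

Next, $u_t-y_t$ is the change in the fractional part of $u[1,t]$, and $|q^t-q^{t-1}|\le\mu_t$. Summation by parts gives

$$\sum_{t\in I}q^{t-1}(u_t-y_t)\le1+\mu(I).$$

Finally, step 1 ensures $q^{t-1}y_t+w^{t-1}z_t=z_t$. So the numerators of (2) sum over $I$ to at most $z(I)+4B+1+3\mu(I)$. By (4), this is at most $(1+6\delta)z(I)+4B+7$. ∎

#### 4.2.2. The pool

Fix a time $T$. Trial $b\le T$ *survives for $i$* if $(y-\ell_i)[b,t]\ge1$ for all $t\in[b,T]$. As $b$ decreases, the suffix sum $(y-\ell_i)[b,T]$ starts from 0 and moves in steps of size at most 1. The surviving trials are those at which it sets a new maximum. Thus exactly $W_i^y(T)$ trials survive, and we can list them as

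$$b_i(1)>b_i(2)>\cdots,\qquad\text{where }(y-\ell_i)[b_i(g),T]=g .$$

They do not depend on this layer's marks.

A state in the pool at time $T$ was last admitted on a marked surviving trial. Conversely, if a surviving trial $b$ is marked for $i$, then $i$ is pooled throughout $[b,T]$. In that case step 3 gives

$$(z-\ell_i)[b,T]\le c_i^T. \tag{5}$$

#### 4.2.3. Reducing the typical regret

Let $\varphi(\omega)=\omega\log(2+\omega)$, and define

$$\Psi_B^x(T)=\sum_i\varphi\big(W_i^x(T)/B\big).$$

The logarithm in $\varphi$ will pay for the names of pooled states in Section 4.3.2.

**LEMMA 3** *Fix the input of a layer, a positive integer $\lambda$, and a time $T$ with $y[1,T]\le2^\lambda$. Suppose $M=\lambda^2\le n$ and each pair is a mark independently with probability $\rho=M/(nB)$. With probability at least $1-e^{-\lambda}$, either the layer overflows by time $T$, or*

$$\Psi_B^z(T)\le\tfrac{15}{16}\Psi_B^y(T)+O(n).$$

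*The implied constant does not depend on $\kappa$.*

**Proof:** All quantities are taken at time $T$. Since $z\le y$, we have $W_i^z\le W_i^y$. States with $W_i^y<8B$ contribute $O(n)$. Divide the others into classes $m=1,\dots,\lambda$, where class $m$ consists of the states with $h\le W_i^y<2h$ for $h=2^{m+2}B$.

Consider class $m$. For a member $i$, let $t_i=b_i(h/2)$, and let its *window* be the $h/4$ trials $b_i(g)$ with $h/4<g\le h/2$. The window lies in $[t_i,T]$. Call $i$ *hit* if some trial in its window is marked for $i$. Call it *heavy* if $c_i\ge h/8$.

Absent overflow, $w\le2$. The number of heavy members is then at most $2M/(2^{2^{m-1}}-1)$, and hence at most $\beta_m=\lfloor16M/4^m\rfloor$.

Suppose $j$ is hit at trial $b$ and is not heavy. Then $(y-\ell_j)[b,T]>h/4$, while (5) gives $(z-\ell_j)[b,T]<h/8$. It follows that $(y-z)[t_j,T]>h/8$.

This helps every member $i$ with $t_i\le t_j$. For $a\le t_i$ we get $(z-\ell_i)[a,T]\le W_i^y-h/8$. For $a>t_i$, survival of $t_i$ gives $(z-\ell_i)[a,T]<h/2$. So $W_i^z\le\frac{15}{16}W_i^y$, and the term of $i$ in $\Psi$ is multiplied by at most $15/16$.

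Order the class by decreasing $t_i$, breaking ties by index. It remains to bound the contribution of the *exceptional* members: those that precede the first member that is hit and not heavy. If there is no such member, all are exceptional.

Scan the windows in this order, leaving each window at its first mark. Let $G_m$ count the unmarked positions examined before the $(\beta_m+1)$st mark or the end of the scan. At most $\beta_m$ exceptional members are hit, and each of the others adds $h/4$ to $G_m$. So at most $\beta_m+4G_m/h$ members are exceptional. Each contributes at most $\varphi(2h/B)\le10mh/B$. Over all classes they contribute at most

$$\sum_m40m2^m\beta_m+\frac{40}B\sum_mmG_m=O(M)+\frac{40}B\sum_mmG_m. \tag{6}$$

The windows and their order do not depend on the marks. Thus the $G_m$ are independent, and $\rho G_m$ is stochastically dominated by a sum of $\beta_m+1$ independent exponential variables of mean 1. Since $1/(1-x)\le e^{2x}$ for $0\le x\le1/2$,

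$$\mathbf E\exp\Big(\frac{\rho}{2\lambda}\sum_mmG_m\Big)\le\exp\Big(\frac1\lambda\sum_mm(\beta_m+1)\Big).$$

By Markov's inequality, with probability at least $1-e^{-\lambda}$,

$$\rho\sum_mmG_m\le2\sum_mm(\beta_m+1)+2\lambda^2=O(M).$$

Then (6) is $O(M+M/(\rho B))=O(n)$. ∎

### 4.3. Tower

Let $\theta=1.005$. Define $B_1>\dots>B_J=B$ by $B_j=\lfloor\theta B_{j+1}\rfloor$, with $J$ the least value giving $B_1\ge N$. Consecutive ratios are at least $1.0025$, because $B\ge400$. Consequently

$$J=O(\log(nB)),\qquad\sum_j1/B_j=O(1/B),\qquad N':=N+5\sum_jB_j=O(N).$$

Let $\Gamma$ be the integer constant of Lemma 4 below, and set $\kappa=30\Gamma$. Let $\lambda=\lceil C_1\log(nB)\rceil$ for a sufficiently large constant $C_1$.

Assume for now that $n>\lambda^2$. We may also assume $s\ge\lambda^2$, since raising $s$ to this value respects the memory bound of Theorem 3.

**Algorithm Tower.** In each epoch, stack $J+1$ new layers on Cycle and follow the top one.

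- Layer $j\le J$ has parameters $B_j$ and $M=\lambda^2$. Its marks are independent, with probability $M/(nB_j)$. Its input is the algorithm beneath it, with that algorithm's charges.
- The top layer has parameters $B$ and $M=s$. Its input is layer $J$, with the charges multiplied by $1-1/B$ and the scale divided by the same factor. Its marks are $2\lambda$-wise independent, and their probability $\rho$ is the power of two in $(s/(2nB),\,s/(nB)]$. They are generated by a *seed*, a random polynomial of degree less than $2\lambda$ over the field with $2^\lambda$ elements.

The *age* of a top-layer mark is the number of that layer's tokens from its own through the latest, inclusive. Its *rank* is the least integer $m\ge1$ for which its age is at most $2^mB^2$. The rank of a pooled state is the current rank of the mark that admitted it.

Tower *aborts*, and follows Cycle for the rest of the epoch, in any of these cases:

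1. A lower layer overflows.
2. The ranks in the top pool sum to more than $\kappa s$.
3. For some $m\le\lambda$, the seed puts more than $5\cdot2^mBs$ marks on an interval of at most $2^mB^2$ token numbers in $[1,N']$. This is checked when the seed is drawn.

No layer overflows before an abort. By Lemma 2, layer $j$ adds at most $5B_j$ to the total charge. So every layer receives at most $N'\le2^\lambda$ tokens, and all ranks are at most $\lambda$.

#### 4.3.1. Aborts are rare

A layer does not depend on those above it. In analyzing a layer, we may therefore let it run through the whole epoch, even if a higher layer causes an abort.

**LEMMA 4** *There is an absolute integer $\Gamma\ge2$ such that, with probability at least $1-2JN'2^{-\lambda}$, no lower layer overflows and the charges $u$ of layer $J$ satisfy $\Psi_B^u(T)\le\Gamma n$ for all $T$.*

**Proof:** We show by induction that the input $u$ of layer $j$ satisfies $\Psi_{B_j}^u\le\Gamma n$ at all times. For $j=1$ this holds because every regret is at most $N\le B_1$. Condition on the marks below layer $j$, and assume that those layers have succeeded.

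At any time, the pool size is at most the number of marked surviving pairs. This is a sum of independent indicators. Since $\varphi(\omega)\ge\omega$, its mean is at most

$$\frac{M}{nB_j}\sum_i(W_i^u+1)\le(\Gamma+1)M .$$

As $\kappa\ge6(\Gamma+1)$, the Chernoff bound shows that it exceeds $\kappa M$ with probability at most $2^{-\kappa M}\le2^{-\lambda}$.

The pool size and the regrets $W_i^z$ increase only on trials with $y_t=1$. There are at most $N'$ of these, and they are fixed by the conditioning. Apply the preceding bound and Lemma 3 at each of them. Except with probability $2N'2^{-\lambda}$, the layer never overflows, and at all times

$$\Psi_{B_j}^z\le\tfrac{15}{16}\max_T\Psi_{B_j}^y(T)+O(n).$$

Now $W_i^y\le W_i^u+1$, and Lemma 2 gives $W_i^{u'}\le W_i^z+5B_j$. Also $B_j\le\theta B_{j+1}$, where we set $B_{J+1}=B$. The function $\varphi$ satisfies $\varphi(\theta\omega)\le\theta^2\varphi(\omega)$, and hence $\varphi(\omega+5)\le\theta^2\varphi(\omega)+O(1)$. Combining these facts,

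$$\Psi_{B_{j+1}}^{u'}\le\tfrac{15}{16}\theta^6\,\Gamma n+C_2n\le(0.97\Gamma+C_2)n .$$

Here $C_2$ depends on neither $\Gamma$ nor $\kappa$. Any integer $\Gamma\ge\max\{2,C_2/0.03\}$ closes the induction. ∎

For the top layer we use an inequality of Bellare and Rompel [4]. Let $d\ge4$ be even, and let $X$ be a sum of $d$-wise independent variables in $[0,1]$. Then for $x>0$,

$$\Pr\big[|X-\mathbf EX|\ge x\big]\le8\left(\frac{d\,\mathbf EX+d^2}{x^2}\right)^{d/2}. \tag{7}$$

In particular, if $d=2\lambda$ and $\nu\ge\max\{\mathbf EX,2\lambda\}$, then

$$\Pr[X\ge5\nu]\le8^{1-\lambda}. \tag{8}$$

Call the epoch *good* if the event of Lemma 4 holds and Tower does not abort.

**LEMMA 5** *The epoch is good with probability at least $1-1/N$.*

**Proof:** Condition on lower marks for which the event of Lemma 4 holds. Let $u$ be the charges of layer $J$, and let $y$ be the tokens of the top layer. Fix a token trial $T$ and write $W_i=W_i^u(T)$.

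Suppose $b$ survives for $i$ in the top layer, and let $I=[b,T]$. Then

$$\ell_i(I)\le y(I)-1\le(1-1/B)\,u(I),$$

so $W_i\ge u(I)/B$. A mark at $b$ therefore has age $y(I)\le BW_i+1$, and rank at most $2\log(2+W_i/B)$. At most $W_i+1$ trials survive for $i$. Thus the expected total rank of the marked surviving pairs is at most

$$2\rho\sum_i(W_i+1)\log(2+W_i/B)\le2\rho\,(B\Gamma n+n+\Gamma n)\le6\Gamma s .$$

Divide the ranks by $\lambda$ and apply (8) with $\nu=6\Gamma s/\lambda\ge2\lambda$. The total rank exceeds $30\Gamma s=\kappa s$ with probability at most $8^{1-\lambda}$. The total rank of the pool can increase only on token trials, so this covers the second kind of abort.

For the third kind, apply (8) with $\nu=2^mBs$ to each $m$ and each maximal interval. Altogether, the failure probability is at most

$$2JN'2^{-\lambda}+(\lambda+1)N'8^{1-\lambda},$$

which is at most $1/N$ when $C_1$ is large. ∎

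#### 4.3.2. Implementation

**LEMMA 6** *Tower needs only $O(s\log B+\lambda^4)$ bits.*

**Proof:** Each of the $O(\lambda)$ lower layers holds $O(\lambda^2)$ states. A name or a counter takes $O(\lambda)$ bits. The marks of these layers are drawn when needed and then forgotten.

Every layer also stores its current choice, its token count, and the fractional part of its accumulated input charge. By (2), the charges of a layer are rational with a fixed denominator. A layer with parameters $B_j,M$ multiplies this denominator by $M(B_j+6\kappa+12)$. The discount before the top layer multiplies it by $B$. So each fractional part can be stored exactly in $O(\lambda^2)$ bits. The seed and the position of Cycle in the epoch take $O(\lambda^2)$ more.

It remains to store the top pool. Its entries are *records* $(\text{admitting mark},a_i,c_i)$. Given the seed and the token count, the marks of rank $m$ form a known set of size at most $5\cdot2^mBs$. Since $a_i\ge1$ and $0\le c_i\le a_i\le2^mB^2$, there are at most $10\cdot8^mB^5s$ possible records of rank $m$.

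Put $x=1/(16B^5)$. The number of sets of records with total rank at most $\kappa s$ is at most

$$x^{-\kappa s}\prod_{m\ge1}(1+x^m)^{10\cdot8^mB^5s}\le(16B^5)^{\kappa s}e^{10s}.$$

We store the index of the pool among these sets, in $O(s\log B)$ bits. ∎

#### 4.3.3. Migration performance

**Proof of Theorem 3:** The top layer has scale

$$\alpha=\big(1+O(1/B)\big)\prod_j\big(1+O(1/B_j)\big)=1+O(1/B).$$

Whatever the marks are, the expected cost before an abort is at most $\alpha(N'+5B)$. The cost afterward is at most $N+O(1)$. By Lemma 5, the event that the epoch is not good therefore contributes $O(1)$ to its expected cost.

Now condition on lower marks satisfying Lemma 4. Let $I=[a,T]$ be the intersection of the epoch with a segment assigned to state $i$. In the top layer, let $g=(y-\ell_i)(I)$.

If $g\le0$, then $z(I)\le\ell_i(I)$, and we set $D=0$. Otherwise the surviving trials $b_i(g),b_i(g-1),\dots,b_i(1)$ all lie in $I$. Let $D$ be the number of them that precede the first one marked for $i$, with $D=g$ if none is marked. If $b=b_i(g-D)$ is marked, then $(y-\ell_i)[a,b-1]=D$, and (5) applies from $b$ on. So in every case,

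$$z(I)\le\ell_i(I)+D+c_i^T .$$

In a good epoch $f(c_i^T)\le2sB$, so $c_i^T=O(B\log n)$. The surviving trials do not depend on the seed, so (7) with $d=4$ gives

$$\mathbf ED\le\sum_{x\ge1}\min\left\{1,\ 8\Big(\frac{4\rho x+16}{\rho^2x^2}\Big)^2\right\}=O(1/\rho)=O(Bn/s).$$

By Lemma 2, the expected cost of a good epoch, given the marks, is at most $\alpha(\sum_tz_t+5B)$. Restarting takes one more move.

Let $R=B(n/s+\log n)$, and let $E$ be the number of completed epochs. There are at most $k+E$ nonempty intersections of a segment with an epoch. So the total expected cost is at most $\alpha L+O(R)(k+E)$. Since $R\le2nB$, inequality (1) gives $RE\le2(L+k)/B$. This proves the cost bound, and Lemma 6 gives the memory bound.

Finally, if $n\le\lambda^2$, put a single layer on Cycle, with $M=n$ and every pair marked. It cannot overflow, and it can be stored explicitly in $O(\lambda^3)$ bits. The same argument applies with $D=0$. ∎

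#### 4.3.4. Experts-DTF and MTS performance

Given $S$ and $B$, take $s=\min\{n,\lfloor cS/\log B\rfloor\}$ for a small constant $c>0$. If $S$ is at least a large constant times $\log^4(nB)$, then Theorem 3 and Lemma 1 give $S$-bit algorithms with

$$a_1=1+O(1/B),\qquad a_2=O\!\left(B\Big(\frac nS\log B+\log n\Big)\right). \tag{9}$$

**Proof of the upper bounds in Theorem 2:** For (a), take $B$ to be a large constant times $1/\epsilon$, rounded up.

Part (b) is trivial if $\Lambda(T)\ge T$. Otherwise apply (a) with $\epsilon=\sqrt{\Lambda(T)/T}$ and $k=1$. Since $1/\epsilon^2\le ST/n$, the regret is at most $\epsilon T+O(\Lambda(T)/\epsilon)=O(\sqrt{T\Lambda(T)})$. ∎

**Proof of the upper bound in Theorem 1:** Write $\Lambda=\Lambda(r)$, and take $B=\max\{B_0,\lfloor c'r/\Lambda\rfloor\}$ with $0<c'\le1$. Since $r/\Lambda\le Sr/n$, equation (9) gives $a_2\le C_3B\Lambda$, where $C_3\ge1$ does not depend on $c'$. Choose $c'=1/C_3$.

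If $B>B_0$, then $a_2\le r$, and the ratio in Lemma 1 is $1+O(1/B)=1+O(\Lambda/r)$. If $B=B_0$, then $r=O(\Lambda)$, and the ratio is $O(1+\Lambda/r)=O(\Lambda/r)$. ∎

## 5. Lower bounds

Let the loss vectors be $\ell^t=(\mathbf 1-X_t)/2$, where $X_t\in\{-1,1\}^n$. Under $P_0$ all entries are independent and uniform. The distribution $P_i$ is the same, except that the entries in coordinate $i$ have mean $\gamma\in(0,1]$.

Let $Y_t$ be the configuration of an $S$-bit algorithm after $t$ vectors, starting from an arbitrary fixed $Y_0$. Entropy $\mathrm{Ent}$ and mutual information $\mathrm I$ are measured in nats. Let $H_\tau$ be the $\tau$th harmonic number.

We use one standard fact. If $Z$ has independent, mean-zero coordinates in $[-1,1]$, then for any discrete random variable $Y$,

$$\mathbf E\big\|\mathbf E[Z\mid Y]\big\|^2\le2\,\mathrm I(Z;Y). \tag{10}$$

Indeed, Pinsker's inequality bounds the contribution of coordinate $i$ by $2\,\mathrm I(Z_i;Y)$. By independence, these mutual informations sum to at most $\mathrm I(Z;Y)$.

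### 5.1. Remembering a sum

An $S$-bit summary computed off-line can capture on the order of $S\tau$ of the variance of a sum of $\tau$ vectors. A summary maintained on-line loses a logarithmic factor. The next lemma is a dimension-free, vector-valued relative of the coin-problem bound of [7].

**LEMMA 7** *Under $P_0$, for every $\tau\ge1$,*

$$\mathbf E\big\|\mathbf E[X_1+\dots+X_\tau\mid Y_\tau]\big\|^2\le3S\tau/H_\tau .$$

**Proof:** Let $F=\mathbf E[X_1+\dots+X_\tau\mid Y_\tau]$ and $V=\mathbf E\|F\|^2$. Within this proof, set $Y_t=Y_\tau$ for $t>\tau$. Let $F_t=\mathbf E[F\mid Y_t]$.

By the Markov property, $F_t$ is also the expectation of $F$ given all vectors and configurations through time $t$. So it is a martingale with $F_0=0$. Define

$$a_j=\mathbf E\langle X_j,F\rangle,\qquad b_j=\mathbf E\|F_j-F_{j-1}\|^2 .$$

Then $\sum_{j\le\tau}a_j=\sum_jb_j=V$.

Fix $j,d\in\{1,\dots,\tau\}$ and let $t=j+d-1$. The vector $G=(F_t-F_{j-1})/d$ is a function of $(Y_{j-1},Y_t)$, and it satisfies

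$$\mathbf E\langle X_j,G\rangle=a_j/d,\qquad\mathbf E\|G\|^2=(b_j+\dots+b_t)/d^2 .$$

Let $U=\mathbf E[X_j\mid Y_{j-1},Y_t]$. As $X_j$ is independent of $Y_{j-1}$, we may apply (10) conditionally on $Y_{j-1}$. Together with $\|U\|^2\ge2\langle U,G\rangle-\|G\|^2$, this gives

$$2\,\mathrm I(X_j;Y_t\mid Y_{j-1})\ge\frac{2a_j}d-\frac{b_j+\dots+b_t}{d^2}. \tag{11}$$

For fixed $d$, the right sides of (11) sum over $j$ to at least $2V/d-V/d=V/d$. Summing over $d$ as well gives at least $VH_\tau$.

For the left sides, the Markov property gives

$$\begin{aligned}\mathrm I(X_j;Y_t\mid Y_{j-1})&\le\mathrm{Ent}(Y_t\mid Y_{j-1})-\mathrm{Ent}(Y_t\mid Y_{j-1},X_j,Y_j)\\&=\mathrm{Ent}(Y_t\mid Y_{j-1})-\mathrm{Ent}(Y_t\mid Y_j).\end{aligned}$$

For fixed $t$, these terms telescope to at most $S\ln2$. There are fewer than $2\tau$ values of $t$. Hence $VH_\tau\le4\tau S\ln2\le3S\tau$. ∎

### 5.2. Finding the biased state

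Let $x_t$ be the state occupied after $t$ vectors.

**LEMMA 8** *There is an absolute $c>0$ with the following property. Let*

$$Q(\gamma)=c\Big(\frac nS\log\frac2\gamma+\log n\Big).$$

*For every $t<Q(\gamma)/\gamma^2$, we have $\frac1n\sum_iP_i[x_t=i]\le7/8$.*

**Proof:** Let $Q_1=\frac{n}{5000S}\log(2/\gamma)$ and $Q_2=\frac12\ln n$. Choose $c$ so that $Q(\gamma)\le(Q_1+Q_2)/4$.

*Case 1: $Q_1\le3Q_2$.* Then $t\gamma^2\le Q_2$, and a standard argument applies regardless of memory. The likelihood ratio of the first $t$ vectors under $P_i$ has second moment $(1+\gamma^2)^t\le\sqrt n$ under $P_0$. By Cauchy–Schwarz,

$$\frac1n\sum_iP_i[x_t=i]\le\Big(\sqrt n\cdot\frac1n\sum_iP_0[x_t=i]\Big)^{1/2}=n^{-1/4}\le\frac78 .$$

*Case 2: $Q_1>3Q_2$.* Then $Q_1\ge1$ and $t\gamma^2\le Q_1$. Let $\tau=\lfloor\gamma^{-1/2}\rfloor$, so that $H_\tau\ge\frac14\log(2/\gamma)$. Cut the $t$ steps into $\lceil t/\tau\rceil$ blocks of length at most $\tau$.

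Consider one block, and condition on the configuration at its start. The likelihood ratio of its final configuration $Y$, under $P_i$ relative to $P_0$, is

$$1+\xi_i=\mathbf E_0\Big[\prod_j(1+\gamma X_{j,i})\ \Big|\ Y\Big],$$

where $j$ ranges over the block. Write the product as $1+\gamma\sum_jX_{j,i}+Z_i$. Under $P_0$ the $Z_i$ are independent and have mean zero. Moreover,

$$|Z_i|\le e^{\gamma\tau}-1-\gamma\tau\le(\gamma\tau)^2\le\gamma .$$

Apply Lemma 7 to the linear terms and (10) to $Z/\gamma$. Since $\tau/H_\tau$ is nondecreasing and at least 1,

$$\sum_i\mathbf E_0\xi_i^2\le6\gamma^2S\tau/H_\tau+4\gamma^2S\ln2\le9\gamma^2S\tau/H_\tau .$$

Let $\sigma_i$ be the sum of $\mathbf E_0\xi_i^2$ over all blocks. We have $\tau\lceil t/\tau\rceil\le t+\tau\le2Q_1/\gamma^2$, so

$$\frac1n\sum_i\sigma_i\le\frac{18SQ_1}{nH_\tau}\le\frac{72}{5000}.$$

The sequence of configurations at block boundaries has likelihood ratio $R_i=\prod_{\text{blocks}}(1+\xi_i)$. The partial products form a martingale under $P_0$. Stop it when it first exceeds 2, and let $R_i^*$ be its final value. Orthogonality of the increments gives $\mathbf E_0(R_i^*-1)^2\le4\sigma_i$.

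Also $(1-R_i)^+\le|R_i^*-1|$, whether or not the martingale was stopped. So the variation distance between the two laws of this sequence, which equals $\mathbf E_0(1-R_i)^+$, is at most $2\sqrt{\sigma_i}$. The sequence determines $x_t$. Therefore

$$\frac1n\sum_iP_i[x_t=i]\le\frac1n+2\sqrt{72/5000}\le\frac34 .\qquad∎$$

### 5.3. Experts-DTF and MTS performance

A *phase* chooses $i$ uniformly and presents $T$ vectors from $P_i$, where $T\le\lceil Q(\gamma)/\gamma^2\rceil$. On vector $t+1$ the algorithm pays at least $\ell_{x_t}^{t+1}$. This holds in the MTS setting too, since avoiding a loss of 1 requires a move of cost 1. By Lemma 8, the algorithm's expected cost in a phase is at least

$$\frac{(1-\gamma)T}2+\frac{\gamma T}{16}. \tag{12}$$

The expected loss of state $i$ is $(1-\gamma)T/2$.

To choose $\gamma$, we use the following fact. There is an absolute $c_1\in(0,1/2]$ such that

$$\gamma\le\min\big\{1,\sqrt{\Lambda(r)/(2r)}\big\}\quad\text{implies}\quad Q(\gamma)\ge c_1\Lambda(r). \tag{13}$$

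This is immediate if $\log n\ge\Lambda(r)/2$. Otherwise, with $v=Sr/n$, we have $\gamma^2\le\log(2+v)/v$. Then

$$\log(2/\gamma)\ge\max\Big\{1,\ \tfrac12\log\frac{v}{\log(2+v)}\Big\}=\Omega(\log(2+v)),$$

which again gives (13).

**Proof of the lower bound in Theorem 1:** Take $\gamma=\min\{1,c_1\Lambda(r)/(32r)\}$ and $T=\lceil Q(\gamma)/\gamma^2\rceil$. By (13), $\gamma T\ge Q(\gamma)/\gamma\ge32r$.

Present many independent phases. The configuration at the start of a phase is independent of that phase, so (12) applies to each one. The off-line player pays at most $(1-\gamma)T/2+r$ per phase in expectation. As the number of phases grows, the additive constant becomes negligible. So any valid ratio $a$ satisfies

$$a-1\ge\frac{\gamma T/16-r}{(1-\gamma)T/2+r}\ge\frac{\gamma T/32}{(1-\gamma)T/2+r}.$$

If $\gamma<1$, the denominator is at most $T$, and $a-1\ge\gamma/32$. If $\gamma=1$, then $a-1\ge T/(32r)\ge c_1\Lambda(r)/(32r)$. Both bounds are $\Omega(\Lambda(r)/r)$. ∎

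**Proof of the lower bounds in Theorem 2:** For (a), use one phase with $\gamma=\min\{1,16\epsilon\}$ and $T=\lceil Q(\gamma)/\gamma^2\rceil$. By (12),

$$a_2\ge\frac{\gamma T}{16}-\frac{\epsilon(1-\gamma)T}2\ge\frac{\gamma T}{32}\ge\frac{Q(\gamma)}{32\gamma}.$$

This has the stated order, since $\epsilon\le\gamma\le16\epsilon$.

For (b), take $\gamma=\min\{1,\sqrt{c_1\Lambda(T)/T}\}$. By (13) with $r=T$, we have $T\le Q(\gamma)/\gamma^2$. So (12) gives regret at least $\gamma T/16$. ∎

## 6. Summary

We have determined, up to constant factors, how the excess of the unfair ratio over 1 depends on the number of states, the unfairness, and the number of bits of memory. Table 1 compares the bounds.

*Table 1. Memory and $r$-unfair ratio on the uniform metric*

| algorithm | memory | competitive ratio |
|---|---|---|
| Share [5] | $n$ real numbers | $1+\frac8r\ln(n(2r+1))$ |
| Odd-Exponent [3], mirror descent [9] | $n$ real numbers | $1+O(\log(n)/r)$ |
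| Tower (Section 4) | $S\ge C\log^4(nr)$ bits | $1+O(\Lambda(r)/r)$ |
| any algorithm (Section 5) | $S$ bits | $1+\Omega(\Lambda(r)/r)$ |

The constants in Tower are much larger than those of Share, and we have not tried to make its updates fast. The lower bound holds for all $S$, but we do not know whether it can be attained with $o(\log^4(nr))$ bits. The corresponding trade-off for general metric spaces is also left open.
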